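# A CHARACTERIZATION OF COMMON LEARNING IN GAMES

Claude

*Autonomous unpublished manuscript*

This paper determines when repeated interaction turns what each player learns into approximate common knowledge. Finitely many players observe finite signals, and each player's action has some effect on every other player's signal. Individual learning implies common learning under all strategies if and only if monitoring is "separable," a factorization that can be checked in the stage game. Perfect monitoring is separable. Private monitoring with full support is not, however accurate it is. Neither is random matching, nor the public signal of a two-outcome partnership. Whenever separability fails, behavior can converge almost surely to a convention that everyone learns, while the probability that the convention is common $p$-belief tends to zero for every $p>1/2$. With two players this threshold is sharp.

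KEYWORDS: Learning in Games, Common Learning, Imperfect Monitoring

Equilibrium analysis presumes a shared understanding of how a game will be played, and experience is the usual explanation of that understanding. Sanchirico (1996) gave the explanation a general form: two forces, absorption and entropy, carry play into a minimal set closed under best responses. His motivating question concerned common knowledge of strategic intent. His theorem concerns play, and his players all see the same history. It leaves open whether convergent play produces common knowledge when they do not.

Fictitious play in GAME 1 shows what can go wrong.

| | L | R |
|---|---|---|
| **L** | 1, 1 | 0, 0 |
| **R** | 0, 0 | 1, 1 |

*Figure 1: Game 1*

Each player observes only her own action and a signal. After a match the signal is "success." After a mismatch it is "failure," except that each player independently sees a false success with probability $\varepsilon\in(0,1/2)$. A player counts a success as an observation of her own action and a failure as an observation of the other action. She plays whichever has the larger count. Prior weights give L a lead of half an observation for Row, and give R the same lead for Column.

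Without errors the players would mismatch forever, as in Fudenberg and Kreps (1993). The errors supply the missing entropy. During a mismatch each player's lead drifts downward, so someone eventually switches. If just one does, they match, and a match is absorbing. If both do, the process starts afresh, and each fresh start ends in an immediate match with probability $2\varepsilon(1-\varepsilon)$. Almost surely, then, a strict equilibrium is played from some date on.

Now fix a date $t$. Say that a player has *rank* $k$ if she has seen $k$ failures followed by $t-k$ successes. For $1\le k<t$ there are two explanations of this record: her opponent saw the first false success, in period $k$, or she saw one in period $k+1$. Their probabilities are at most $(1-\varepsilon)^{2k-1}\varepsilon$ and $(1-\varepsilon)^{2k}\varepsilon$. Within the second, probability $(1-\varepsilon)^{2k+1}\varepsilon$ belongs to the case in which the opponent has rank $k+1$. She therefore assigns him that rank with probability at least
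$$q=\frac{(1-\varepsilon)^2}{2-\varepsilon}.$$
The same bound holds at rank $0$. A player of rank $t$ expects another mismatch with probability $1-\varepsilon$.

Take $p>1-q$. A match in period $t+1$ is not common $p$-belief when a player has rank $t$. It is then not common $p$-belief at rank $t-1$, and so on down to rank $0$. Both players have a rank at every date unless their first false successes coincide, which has probability less than $\varepsilon$. So with $\varepsilon=.01$, play converges almost surely, and yet with probability above $.99$ there is no date at which the next period's match is even common $.51$-belief. The learning rule has built Rubinstein's (1989) electronic mail game.

The example raises a general question. Which ways of observing one another guarantee that players commonly learn whatever they individually learn, regardless of how they behave? This paper gives a necessary and sufficient condition. For every two players, it must be possible to divide the population into two camps, one containing each, whose only link is a signal that both of them see. We call such monitoring *separable*.

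The result rests on three steps. First, separability makes the players' conditional expectations commute, and then common belief reduces to finitely many inequalities. Second, any failure of separability lets some pair of players acquire "entangled" histories, in which one is unsure what the other believes about her. Third, entanglement of any size can be amplified. One player can pass a number to another with nearly Gaussian noise, while learning almost nothing about the noise. A remote possibility that she will change her conduct then spreads through the whole belief hierarchy, as in Carlsson and van Damme (1993).

Common learning was introduced by Cripps, Ely, Mailath and Samuelson (2008), who proved it for finite i.i.d. signals. Frick, Iijima and Ishii (2023) study its speed, and Rospuskova, Tamuz and Zhang (2026) study a network version. Steiner and Stewart (2011) and Cripps, Ely, Mailath and Samuelson (2013) show that communication or intertemporal dependence can defeat it; the opening example is of this kind. In repeated games, Sugaya and Yamamoto (2020) construct particular equilibria in which a state is commonly learned. The closest positive result is that of Basu, Chatterjee, Hoshino and Tamuz (2020): with observed actions and conditionally independent signals, the state is commonly learned under every strategy profile. The present paper finds the exact class of monitoring structures that offer a guarantee for all strategies. Making all signals public is not enough.

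Some of the tools have other sources. Lehrer (1991) observed that monitoring can correlate private histories. The pattern that defines entanglement is the one that characterizes completeness in two-party secure computation (Kilian (2000); Maji, Prabhakaran and Rosulek (2012)). Multiplying independent copies to dilute a party's information is a familiar device in that literature, though none of its theorems is used here.

Section 1 gives the framework and Section 2 the three intermediate results. Section 3 proves the characterization. Section 4 applies it to familiar monitoring structures, and Section 5 concludes. Two proofs appear in appendices.

## 1. GENERAL FRAMEWORK AND ASSUMPTIONS

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$ and a finite signal set $Y_i$. When the profile $a$ is played, the signal profile $y$ is drawn with probability $\pi(y\mid a)$. Player $i$'s *view* of the period is $z_i=(a_i,y_i)$. Write $\pi(z)$ for $\pi(y\mid a)$, and $z_S$ for the views of a set $S$ of players. No restriction is placed on supports.

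ASSUMPTION 1 [Detectability]: *For all $i\ne j$ there are $a_i,a_i'$ and $a_{-i}$ such that $y_j$ has different distributions under $(a_i,a_{-i})$ and $(a_i',a_{-i})$.*

DEFINITION 1: A *learning process* consists of independent private types $\omega_1,\dots,\omega_n$, drawn from arbitrary probability spaces, and a strategy for each player. A strategy is a measurable map from the player's type and past views to her mixed actions. The process induces a probability measure $P$ on types and infinite histories.

Let $\mathcal F_i^t$ be generated by $i$'s type and her views through period $t$. Beliefs are the conditional probabilities of $P$. Thus, unlike Sanchirico's players, ours understand the process they are in. Events are identified up to null sets. Put
$$B_{i,t}^p(E)=\{P(E\mid\mathcal F_i^t)\ge p\},\qquad B_t^p(E)=\bigcap_iB_{i,t}^p(E),\qquad C_t^p(E)=\bigcap_{k\ge1}(B_t^p)^k(E).$$
An event $F$ is *$p$-evident* at $t$ if $F\subseteq B_t^p(F)$. By Monderer and Samet (1989), the event $C_t^p(E)$ that $E$ is *common $p$-belief* is the largest $p$-evident subset of $B_t^p(E)$.

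DEFINITION 2: An event $E$ is *individually learned* if $P(E\mid\mathcal F_i^t)\to1_E$ almost surely for every $i$. It is *commonly learned* if $P(E\setminus C_t^p(E))\to0$ for every $p<1$.

DEFINITION 3: Monitoring is *separable* if for all $i\ne j$ there are a partition of the players into sets $I\ni i$ and $J\ni j$, functions $c_i,c_j$, and nonnegative functions $f,g$ such that
$$\pi(z)=f(z_I)\,g(z_J)\,1\{c_i(z_i)=c_j(z_j)\}\qquad\text{for all }z.\tag{1}$$
The partition and the functions may depend on the pair.

## 2. INTERMEDIATE RESULTS

### 2.1 Separability, Commuting Expectations and Common Learning

THEOREM 1 [Common Learning]: *Let monitoring be separable. For every learning process, event $E$, date $t$ and $p\in(0,1)$, there is a $p$-evident event $F\subseteq E$ with*
$$P(E\setminus F)\le\Big(1+\frac{2^{n-1}}{1-p}\Big)^n\sum_i\mathbb E\,\big|P(E\mid\mathcal F_i^t)-1_E\big|.\tag{2}$$
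*If $E$ is individually learned, then almost surely on $E$ it is common $p$-belief at all sufficiently late dates.*

*Proof:* Write $\mathbb E_i$ for expectation conditional on $\mathcal F_i^t$. Fix $i\ne j$ and use (1) in each period. The joint law of types and histories is the product of a term for $I$, a term for $J$, and the indicator that the sequences of values of $c_i$ and $c_j$ agree. Call their common value $c$. Both players know $c$, and their information is independent conditional on it. Hence
$$\mathbb E_i\mathbb E_j=\mathbb E[\,\cdot\mid c]=\mathbb E_j\mathbb E_i .$$

For each set $S$ of players we may therefore define $e_S=\big(\prod_{i\in S}\mathbb E_i\big)1_{E^c}$, with $e_\emptyset=1_{E^c}$. Every member of $S$ knows $e_S$. Let $\lambda=(1-p)/2^{n-1}$ and
$$F=\{e_S<\lambda^{|S|}\text{ for all }S\}.$$
The condition for $S=\emptyset$ gives $F\subseteq E$. On $F$, player $i$ knows that the conditions with $i\in S$ hold. For the others, Markov's inequality gives
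$$P(F^c\mid\mathcal F_i^t)\le\sum_{S\not\ni i}\frac{e_{S\cup\{i\}}}{\lambda^{|S|}}<2^{n-1}\lambda=1-p .$$
So $F$ is $p$-evident.

Conditional expectations are contractions in $L^1$, so by telescoping,
$$\|e_S-1_{E^c}\|_1\le\sum_i\|\mathbb E_i1_E-1_E\|_1 .\tag{3}$$
Also $P(E\cap\{e_S\ge\lambda^{|S|}\})\le\lambda^{-|S|}\|e_S-1_{E^c}\|_1$. Summing over $S$ proves (2).

Finally, a product of commuting conditional expectations is the conditional expectation on the intersection of the completed $\sigma$-fields. These intersections increase with $t$, so each $e_S$ with $S\neq\emptyset$ is a bounded martingale. If $E$ is individually learned, (3) identifies its almost sure limit as $1_{E^c}$. Almost every state in $E$ then lies in $F$ at all late dates. ■

### 2.2 Inseparability and Entanglement

Consider strategies for finitely many periods that do not depend on types. Let $M(r,s)$ be the probability that $i$'s history of views is $r$ and $j$'s is $s$.

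DEFINITION 4: The strategies *entangle* the ordered pair $(i,j)$ if, for some $r,r',s,s'$,
$$M(r,s)\,M(r,s')\,\big[M(r,s)M(r',s')-M(r,s')M(r',s)\big]\ne0 .\tag{4}$$

In words, after history $r$ player $i$ considers possible two histories of $j$ at which $j$ holds different beliefs about her.

LEMMA 1 [Entanglement]: *If ASSUMPTION 1 holds and monitoring is not separable, then some pair of players can be entangled.*

The proof is in Section 6. With two players one period suffices. With more, the remaining players can use their later actions to reweight the joint law of $i$'s and $j$'s histories. If no reweighting entangles the pair, a matrix of polynomials has rank one, and factoring it assigns each remaining player to a camp.

We shall use the following fact several times: a polynomial that does not vanish identically on a product of simplices is nonzero on an open dense subset. Since (4) is a polynomial in the players' mixed actions, a pair that can be entangled at all can be entangled by behavior arbitrarily close to any given pure profile.

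### 2.3 Entanglement, Amplification and Blurred Messages

A *routine* is a strategy profile for finitely many periods in which player 1 privately knows a number $\kappa$, uniform on $\{1,\dots,K\}$, and no one else's behavior depends on a type.

LEMMA 2 [Blurred Messages]: *Suppose that ASSUMPTION 1 holds and that $(1,2)$ can be entangled. For every $\eta\in(0,1/4)$ there is a positive integer $H$ such that, for all $K\ge2H$, all $\delta>0$ and all pure profiles $\theta$, some routine has the following properties.*

*(a) Every player always gives probability at least $1-\eta$ to her part of $\theta$.*

*(b) Let $G_k$ be the event that, at the end of the routine, player 2 assigns*
$$\begin{cases}\text{probability at least }\tfrac12-\eta\text{ to }\{\kappa>k\},&\text{if }k\le K-H,\\[2pt] \text{probability at least }1-\eta\text{ to }\{\kappa>K-2H\},&\text{if }k>K-H.\end{cases}$$
*With probability at least $1-\delta$, player 1 ends the routine assigning probability at least $\frac12-\eta$ to $G_\kappa$.*

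The proof is in Section 7. For intuition, suppose player 2 saw $\kappa$ plus widely dispersed normal noise. Player 1 would think it equally likely that he had overestimated or underestimated. The routine reproduces this situation as closely as we like. It matters that $\delta$ can be chosen after $K$.

## 3. THE CHARACTERIZATION AND ITS SHARPNESS

THEOREM 2 [Characterization]: *Let ASSUMPTION 1 hold. Every individually learned event is commonly learned, under every learning process, if and only if monitoring is separable.*

*If monitoring is not separable, then for any distinct pure profiles $L$ and $R$ there is a learning process such that:*

*(i) the profile of mixed actions converges almost surely to a limit $\theta_\infty$, which equals $L$ or $R$ with probability $1/2$ each;*

*(ii) one player knows $\theta_\infty$ from the outset, and every player learns it;*

*(iii) for every $p>1/2$ and each $\theta\in\{L,R\}$,*
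$$P\big(C_t^p(\{\theta_\infty=\theta\})\big)\to0 .$$

In the process constructed below, player 1 leads and the others follow. She holds a provisional convention, which she redraws only finitely often. Whether a redraw is coming depends on a number that she has passed to player 2 through LEMMA 2. At every late date one such message is complete while the redraw it concerns still lies ahead. The redraw is very unlikely, but the message links it to almost every other history.

*Proof:* THEOREM 1 gives sufficiency, so it is enough to construct the process. By LEMMA 1 we may number the players so that $(1,2)$ can be entangled.

*Step 1: Player 1's type.* For $m\ge1$ let $\eta_m=1/(m+4)$, take $H_m$ from LEMMA 2, and set
$$K_m=2^{m+1}H_m,\qquad\delta_m=2^{-m-1}(1+\eta_m^{-2})^{-K_m}.$$
Player 1's type consists of independent variables $\kappa_1,\kappa_2,\dots$ and $\xi_0,\xi_1,\dots$. Here $\kappa_m$ is uniform on $\{1,\dots,K_m\}$ and $\xi_m$ is uniform on $\{L,R\}$. Put $\theta_1=\theta_2=\xi_0$ and
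$$\theta_{m+2}=\begin{cases}\xi_m,&\text{if }\kappa_m>K_m-2H_m,\\ \theta_{m+1},&\text{otherwise.}\end{cases}$$
The $m$th redraw has probability $2^{-m}$. By the Borel–Cantelli lemma $\theta_m$ is almost surely constant from some point on. Its limit $\theta_\infty$ is uniform on $\{L,R\}$ and is known to player 1.

*Step 2: Strategies.* Time is divided into epochs. Epoch $m$ consists of an announcement of $\theta_m$ followed by a routine. Each player other than 1 holds a guess in $\{L,R\}$, initially $L$, which she revises at the end of each announcement.

For the announcement, choose mixed actions $\alpha_l^\theta$, for every player $l$ and $\theta\in\{L,R\}$, giving probability above $1-\eta_m$ to $l$'s part of $\theta$. Choose also $\alpha_1'$ giving probability above $1-\eta_m$ to $R_1$. We require that replacing $\alpha_1^R$ by $\alpha_1'$ change the distribution of every other player's view, whichever of their two mixed actions the others use. These are finitely many requirements. Each says that a polynomial, a sum of squared differences, is nonzero. By ASSUMPTION 1 none of these polynomials vanishes identically, so the choice is possible.

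The announcement has two halves of equal length. Each $l\ne1$ uses the mixed action for her current guess throughout. If $\theta_m=L$, player 1 uses $\alpha_1^L$ throughout. If $\theta_m=R$, she uses $\alpha_1^R$ in the first half and $\alpha_1'$ in the second. A player then guesses $R$ exactly when the empirical distributions of her views in the two halves differ by more than half the smallest of the finitely many changes just required. Make the announcement long enough that all guesses are correct with probability at least $1-\delta_m$.

Next take the routines of LEMMA 2 for $L$ and for $R$, with parameters $\eta_m,K_m,\delta_m$. Give them equal length by appending periods of pure play, which do not affect the beliefs in the lemma. Player 1 follows the routine for $\theta_m$, with $\kappa=\kappa_m$. Everyone else follows the routine for her guess.

Since $\sum\delta_m<\infty$, almost surely all guesses are eventually correct. Together with $\eta_m\to0$, this proves (i). It also shows that each player's infinite history determines $\theta_\infty$, so (ii) follows from martingale convergence.

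*Step 3: Two inequalities.* Fix a date $t$ in epoch $m+1$, and drop the subscript $m$ from $\kappa,K,H,\eta,\delta$. Let $E=\{\theta_\infty=L\}$; the case of $R$ is identical. Let $G_k\in\mathcal F_2^t$ be the event of LEMMA 2, computed from player 2's views in the $m$th routine as though his guess were everyone's. (It does not occur if those views would then be impossible.) Put
$$D_k=\{\kappa>k\}\ \text{ for }k\le K-H,\qquad D_k=E^c\ \text{ for }k>K-H .$$
We claim that
$$P(X\cap G_k)\ge(\tfrac12-\eta)P(X)-\delta\qquad\text{for }X\in\mathcal F_1^t,\ X\subseteq\{\kappa=k\},\tag{5}$$
$$P(X\cap D_k)\ge(\tfrac12-\eta)P(X)-\delta\qquad\text{for }X\in\mathcal F_2^t,\ X\subseteq G_k .\tag{6}$$

Let $\mathcal R$ be generated by all components of player 1's type except $\kappa$, and by everyone's views through date $t$ outside the $m$th routine. Behavior in those periods depends neither on $\kappa$ nor on what happens in that routine. Let $O\in\mathcal R$ be the event that all guesses of $\theta_m$ are correct, so $P(O^c)\le\delta$. Conditional on $\mathcal R$, on $O$, the number $\kappa$ and the views in the routine have exactly the law of LEMMA 2 for the profile $\theta_m$.

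Player 1's information is contained in that given by $\mathcal R$, $\kappa$ and her views in the routine. Conditioning on the latter and applying LEMMA 2 gives $P(X\cap G_k)\ge(\frac12-\eta)(P(X)-2\delta)$. This implies (5).

Player 2's information is contained in that given by $\mathcal R$ and his views in the routine. For $k\le K-H$, the definition of $G_k$ gives $P(X\cap D_k)\ge(\frac12-\eta)(P(X)-\delta)$, which implies (6). For $k>K-H$ it gives
$$P(X\cap\{\kappa>K-2H\})\ge(1-\eta)(P(X)-\delta).$$
On the event on the left, $\theta_\infty$ is one of $\xi_m,\xi_{m+1},\dots$, selected by the sequence $(\kappa_l)$. These coins are independent of the pair consisting of that sequence and all views through date $t$. Exactly half of the probability on the left therefore lies in $E^c$, and (6) again follows.

*Step 4: Unraveling.* Fix $p>1/2$, and let $m$ be large enough that $p\ge\frac12+2\eta$. Put $F=C_t^p(E)$ and $b_k=P(F\cap\{\kappa>k\})$.

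Apply (5) to $X=B_{1,t}^p(F)\cap\{\kappa=k\}$. This set contains $F\cap\{\kappa=k\}$, and $P(X\cap F)\ge pP(X)$. Hence
$$P(F\cap G_k)\ge P(X\cap F)+P(X\cap G_k)-P(X)\ge\eta\,(b_{k-1}-b_k)-\delta .\tag{7}$$

For $k\le K-H$, apply (6) in the same way to $X=B_{2,t}^p(F)\cap G_k$. This gives
$$b_k\ge\eta\,P(F\cap G_k)-\delta .\tag{8}$$
For $k>K-H$, use $X=B_{2,t}^p(E)\cap G_k$, which also contains $F\cap G_k$. Since $E\cap D_k$ is empty, we obtain $0\ge\eta P(F\cap G_k)-\delta$. So (8) holds for every $k$.

Combining (7) and (8) yields
$$b_{k-1}+2\delta\le(1+\eta^{-2})(b_k+2\delta).$$
As $b_K=0$,
$$P(F)=b_0\le2\delta(1+\eta^{-2})^K=2^{-m}.$$
This holds at every date in epoch $m+1$, which proves (iii). ■

The failure is invisible at every finite order. Recall that if uniformly bounded variables $X_t$ converge almost surely to $X$, then $\mathbb E[X_t\mid\mathcal F_i^t]\to\mathbb E[X\mid\mathcal F_i^\infty]$ almost surely. By induction, for each fixed $k$ and $p\in(0,1)$, the indicator of $(B_t^p)^k(E)$ converges almost surely to $1_E$. By the same fact, each player's forecast of her opponents' next actions converges to their part of $\theta_\infty$. If $L$ and $R$ are Nash equilibria, her expected one-period gain from deviating therefore tends to zero.

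REMARK [Sharpness]: Under any monitoring, an individually learned event satisfies $P(E\setminus C_t^p(E))\to0$ for $0<p<1/n$. With two players, then, the number $1/2$ in (iii) cannot be lowered. The argument is that of Kajii and Morris's (1997) critical path theorem. Put
$$X_i^0=B_{i,t}^p(E),\qquad F^k=E\cap\bigcap_iX_i^k,\qquad X_i^{k+1}=X_i^k\cap B_{i,t}^p(F^k).$$
The limit $F=\bigcap_kF^k$ is $p$-evident. At most a fraction $p$ of $X_i^k\setminus X_i^{k+1}$ lies in $F^k$. Summing over $i$ and $k$ gives
$$P(F^0\setminus F)\le p\sum_iP(X_i^0\setminus F)\le np\,P(E\setminus F)+p\sum_iP(X_i^0\setminus E).$$
Individual learning sends $P(E\setminus F^0)$ and the last sum to zero. Hence $(1-np)P(E\setminus F)\to0$.

## 4. COMMON LEARNING IN SPECIAL CLASSES OF MONITORING STRUCTURES

Monitoring is *public* if all players receive the same signal $y$. Their actions remain private.

COROLLARY 1 [Familiar Structures]: *Let ASSUMPTION 1 hold.*

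*(1) Public monitoring of the form $\pi(y\mid a)=\prod_if_i(a_i,y)$, with $f_i\ge0$, is separable. This includes perfect monitoring and the product structures of Fudenberg, Levine and Maskin (1994).*

*(2) Public monitoring in which every signal always has positive probability is separable only if it has that form. With two players and two signals it is never separable.*

*(3) Monitoring in which every signal profile always has positive probability is never separable.*

*(4) Uniform random matching of an even number $n\ge4$ of players, each of whom sees only her partner's identity and action, is not separable.*

*Proof:* (1) Take $I=\{i\}$, and let $c_i$ and $c_j$ be the public signal.

(2) Fix $y$. By equation (1), the mixed difference of $\log\pi(y\mid a)$ in $a_i$ and $a_j$ vanishes for all $i\ne j$. So the logarithm is a sum of functions of single actions. With two players and two signals, both $f_1(a_1)f_2(a_2)$ and $1-f_1(a_1)f_2(a_2)$ must have rank one. This forces $(f_1(a_1)-f_1(a_1'))(f_2(a_2)-f_2(a_2'))=0$ for all actions. One player then has no effect on the signal, contrary to ASSUMPTION 1.

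(3) The indicator in equation (1) must equal one. Summing over $y$ shows that $\sum_{y_I}f(z_I)$ does not depend on $a_I$. So $a_i$ does not affect the distribution of $y_j$, again a contradiction.

(4) Suppose equation (1) holds. By symmetry assume that $J$ contains some $k\ne j$. Under uniform mixing, $z_I$ and $z_k$ are independent given $z_j$. Condition on a view in which $j$ is matched with neither $i$ nor $k$. Then $a_i$ is uniform, but with positive probability $z_k$ reveals it. This is a contradiction. ■

Part (1) completes Sanchirico's argument in his own setting. Suppose his measure is generated by independent private randomization and is known to the players. The public history determines the minimal inclusive set in which play settles. Almost surely, that set is therefore eventually common $p$-belief for every $p<1$. Part (3) shows that the guarantee for all processes does not survive arbitrarily small independent errors of observation.

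THEOREM 1 also covers signals about an unknown state. The next statement contains the case of observed actions and conditionally independent finite signals.

COROLLARY 2 [Unknown States]: *Let a state be drawn from a finite set, let monitoring depend on it, and let types be independent given the state. If monitoring is separable in a state $s$ of positive probability, then under any strategies $s$ is commonly learned whenever it is individually learned.*

*Proof:* Let $X_t=B_t^{\sqrt p}(\{s\})$, so that $P(X_t\mid s)\to1$. Apply (2) under $P(\cdot\mid s)$. It gives events $F_t\subseteq X_t$ that are $\sqrt p$-evident under that measure, with $P(F_t\mid s)\to1$. Then $F_t\cap\{s\}$ is $p$-evident under $P$. ■

## 5. CONCLUSION

With two players, the level of common belief that individual learning guarantees is either one or one half, and a factorization of the stage game's signals decides which. The accuracy of the signals plays no part.

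THEOREM 2 concerns guarantees across all learning processes. It does not say that every process fails under inseparable monitoring. The process it constructs converges in mixed actions and is only asymptotically optimal, and the event that escapes common belief is the long-run convention. The opening example fails in a stronger sense, but for one monitoring structure. It remains to characterize the guarantee for processes whose actual play is eventually constant, and for exact equilibria of a given discounted game. With three or more players, the exact threshold between $1/n$ and $1/2$ is also open.

## 6. APPENDIX: PROOF OF LEMMA 1

Suppose that $(i,j)$ cannot be entangled. We derive (1) for this pair.

*Step 1.* Let everyone mix uniformly for one period, so that the law of $z$ is proportional to $\pi(z)$. Join $z_i$ to $z_j$ when they occur together with positive probability. Ignoring views of probability zero, number the connected components $1,\dots,r$. Let $c_i(z_i)$ and $c_j(z_j)$ be the component numbers.

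Because (4) fails, any two columns of the joint law that are positive in a common row are proportional. All columns in a component therefore have the same support. So the joint law is strictly positive on each component.

*Step 2.* Let everyone mix uniformly for $r$ periods, and let $x_l=(z_l^1,\dots,z_l^r)$ be $l$'s history. Call $x_i$ and $x_j$ *admissible* if their period-$s$ views lie in component $s$ for every $s$. Every admissible pair has positive probability.

Add one further period for each $k\notin\{i,j\}$. By ASSUMPTION 1 there are two actions of $k$, a profile $a_{-k}$, and a signal pair $(y_i,y_j)$ whose probability differs under the two actions. In the added period the others play $a_{-k}$, while $k$ mixes between her two actions with weights depending on $x_k$. The conditional probability of that signal pair is then a function $w_k(x_k)$. Its values can be chosen freely in an open interval of positive numbers.

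Fix the views of $i$ and $j$ in the added periods at these values. The corresponding submatrix of their joint law, indexed by admissible $x_i,x_j$, is proportional to
$$M_w(x_i,x_j)=\sum_{(x_k)_{k\ne i,j}}\ \prod_{s=1}^r\pi(z^s)\prod_{k\ne i,j}w_k(x_k).$$
It is strictly positive, so the failure of (4) makes all its $2\times2$ minors vanish. They vanish on an open set of values of the variables $w_k(x_k)$, and hence vanish as polynomials.

*Step 3.* The ring of real polynomials has unique factorization. Divide one column of $M_w$ by the greatest common divisor of its entries, and call the result $U$. Every column is a rational multiple of $U$. The multiplier must be a polynomial, since the entries of $U$ have no common factor. Thus
$$M_w(x_i,x_j)=U(x_i)V(x_j)$$
with nonzero polynomials $U(x_i)$ and $V(x_j)$.

Every entry of $M_w$ is homogeneous of degree one in each group of variables $w_k$. Factors of a homogeneous polynomial are homogeneous. So for each $k$, either all the $U(x_i)$ have degree one in $w_k$ and all the $V(x_j)$ have degree zero, or the reverse holds. Place $k$ in $I$ in the first case and in $J$ in the second, and put $i\in I$ and $j\in J$.

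Comparing the coefficients of $\prod_kw_k(x_k)$ shows that $\prod_s\pi(z^s)$ is a function of $x_I$ times a function of $x_J$, whenever $x_i$ and $x_j$ are admissible. Fix every period except $s$ at a profile of views that has positive probability and lies in the prescribed component. We obtain
$$\pi(z)=f_s(z_I)\,g_s(z_J)\qquad\text{whenever }c_i(z_i)=c_j(z_j)=s,$$
with the same partition for every $s$. Taking absolute values makes the factors nonnegative.

Set $f=f_{c_i(z_i)}$ and $g=g_{c_j(z_j)}$. When $z_i$ or $z_j$ has probability zero, label it arbitrarily and set the corresponding factor to zero. Then (1) holds for all $z$. ■

## 7. APPENDIX: PROOF OF LEMMA 2

*Step 1: A Gaussian benchmark.* For $\Delta>0$ put $s_H=\sum_{d=1}^He^{-\Delta^2d^2/2}$, with limit $s_\infty$. Choose $\Delta$ small, and then $H$ large, so that
$$\frac{s_H}{1+2s_\infty}>\frac12-\eta,\qquad s_\infty-s_H<\eta .\tag{9}$$
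Let $\mu_k=k\Delta$. For a real number $Y$, consider the distribution on $\{1,\dots,K\}$ with weights proportional to
$$\exp(\mu_lY-\mu_l^2/2).\tag{10}$$
Its upper tails increase with $Y$. At $Y=\mu_k$ the weights are proportional to $e^{-\Delta^2(l-k)^2/2}$.

Suppose $Y\ge\mu_k$. If $k\le K-H$, the probability of $\{l>k\}$ is at least $s_H/(1+2s_\infty)$. If $k>K-H$, the probability of $\{l\le K-2H\}$ is at most $s_\infty-s_H$. By (9), the distribution (10) satisfies the inequality defining $G_k$ with uniform slack.

*Step 2: Ingredients.* By the density observation in Section 2.2, choose a finite-horizon profile that entangles $(1,2)$ and in which everyone always gives probability above $1-\eta$ to her part of $\theta$. Call one run of this profile a *block*, and let $x_1,x_2$ be the two players' histories in it.

By (4), two values of $x_2$ that are compatible with the same $x_1$ induce different conditional laws of $x_1$. So there is a function $\varphi(x_1)$ for which $\psi(x_2)=\mathbb E[\varphi\mid x_2]$ is not almost surely a function of $x_1$. Normalize so that $\mathbb E\psi^2=1$. Then
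$$\rho=\mathbb E\big(\mathbb E[\psi\mid x_1]^2\big)<1 .$$

By ASSUMPTION 1 and density, there is also a completely mixed profile $\alpha$, giving each part of $\theta$ probability above $1-\eta$, under which $z_2$ is not independent of $a_1$. Choose $u(a_1)$ with mean zero under $\alpha_1$ such that $v(z_2)=\mathbb E[u\mid z_2]$ satisfies $\mathbb Ev^2=1$.

A *round* consists of $D$ independent blocks followed by one period of $\alpha$. Let $\mathbb E_0$ denote expectation for a round, and define
$$U=u(a_1)\prod_{d=1}^D\varphi(x_1^d),\qquad W=v(z_2)\prod_{d=1}^D\psi(x_2^d),\qquad V=\mathbb E_0[W\mid\text{1's views}].$$
Then $W$ is the expectation of $U$ given 2's views. By independence and iterated expectations,
$$\mathbb E_0V=\mathbb E_0W=0,\qquad\mathbb E_0[UV]=\mathbb E_0[UW]=\mathbb E_0W^2=1,\qquad \gamma:=\mathbb E_0V^2\le\rho^D.\tag{11}$$
Fix $D$ so that $\gamma<\min\{1/2,\ \delta\eta^2/2\}$. The variables $U,V,W$ are now fixed and bounded.

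*Step 3: The routine.* Play $N$ rounds, with one change. In the last period of each round, player 1 chooses $a_1$ with probability
$$\alpha_1(a_1)\big(1+\mu_\kappa U/\sqrt N\big).$$
For large $N$ this is a mixed action, and property (a) holds.

Given $\kappa=k$, the rounds are independent, and each has density $1+\mu_kU/\sqrt N$ relative to the unmodified round. This has two consequences. Player 2's views have density $1+\mu_kW/\sqrt N$. And because $U$ depends only on 1's views, the conditional law of 2's views given 1's is unchanged.

Index the rounds by $b$ and put $Y=N^{-1/2}\sum_bW_b$. All limits below are as $N\to\infty$.

*Step 4: Player 2's beliefs.* His log likelihood for the value $l$ is
$$\sum_b\log\Big(1+\frac{\mu_lW_b}{\sqrt N}\Big)=\mu_lY-\frac{\mu_l^2}{2}\cdot\frac1N\sum_bW_b^2+O(N^{-1/2}).$$
Under every value of $\kappa$, the average of the $W_b^2$ tends to one in probability. The difference between his posterior and (10) therefore tends to zero in probability. By Step 1,
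$$P(\{Y\ge\mu_k\}\setminus G_k)\to0\qquad\text{for every }k.\tag{12}$$

*Step 5: Player 1's beliefs.* Condition on $\kappa=k$. Write $Y=Y'+Y''$, where $Y'=N^{-1/2}\sum_bV_b$ is known to player 1. By (11), $Y'$ has mean $\mu_k$ and variance at most $\gamma+o(1)$. Chebyshev's inequality gives
$$P(|Y'-\mu_k|>\eta\mid\kappa=k)<\delta/2$$
for large $N$.

Conditional on her views, $Y''$ is a sum of $N$ independent centered terms, each $O(N^{-1/2})$. Its conditional variance is an average of independent bounded variables and tends in probability to $1-\gamma>1/2$. By the Berry–Esseen theorem, her conditional probability of $\{Y''\ge\eta\}$ tends in probability to
$$1-\Phi\big(\eta/\sqrt{1-\gamma}\big)\ge\frac12-\frac{\eta}{\sqrt\pi}>\frac12-\eta .$$
(In this display $\Phi$ is the standard normal distribution function and $\pi$ is the numerical constant.)

When $|Y'-\mu_k|\le\eta$, the event $\{Y''\ge\eta\}$ implies $Y\ge\mu_k$. By (12) and Markov's inequality, her conditional probability of $\{Y\ge\mu_k\}\setminus G_k$ tends to zero in probability. For large $N$ she therefore assigns probability at least $\frac12-\eta$ to $G_k$, except on an event of conditional probability at most $\delta$. There are finitely many $k$, so one $N$ serves for all of them. This proves (b). ■
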